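# A SHORT PROOF OF THE RANDOM SUPERPOSITION THEOREM FOR FINITE LOCALLY STABLE POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a model for a finite spatial point process whose density is locally stable with an integrable bound $\beta$. Møller and Berthelsen (2012) used the model to add a random complementary pattern to the data, and proved that the union is a Poisson process with intensity function $\beta$ exactly when the model is correct. Their proof passes through the equilibrium of a bivariate birth-death process and an argument resembling coupling from the past. We give a direct proof. Conditioning on one step of a birth-death process and using the definition of the Papangelou intensity, we find that under the model the generating functional of the union solves $H'=-aH$, and hence is that of a Poisson process. No stationary process, time reversal or convergence theorem is needed. The same calculation leads to their other theorem, which identifies the complementary pattern with a conditional distribution in the bivariate equilibrium.

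*AMS subject classifications:* Primary 60G55; secondary 62M30.

*Keywords and phrases:* complementary point process, generating functional, local stability, Papangelou conditional intensity, spatial birth-death process, superposition.

## 1. Introduction.

A spatial birth-death process with unit death rate, and with a Papangelou conditional intensity $\lambda$ as its birth rate, is a classical device for simulating a finite point process $X$ (Preston, 1977). When $\lambda$ is bounded by an integrable function $\beta$, the births can be selected from a Poisson stream of proposals. This exhibits $X$ as a subset of a Poisson process with intensity function $\beta$, and it underlies the perfect simulation algorithm of Kendall and Møller (2000). Stochastic domination of this kind is studied in Georgii and Küneth (1997), and explicit thinnings are constructed in Hofer-Temmel and Houdebert (2019) and Last and Otto (2023).

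Møller and Berthelsen (2012) went in the opposite direction. They gave an algorithm which takes a point pattern $x$ and returns a random complementary pattern $Y(x)$. Their Theorem 1 states that $(X,Y(X))$ has the equilibrium distribution of a certain bivariate birth-death process. Their Theorem 2, which we call the *random superposition theorem*, states that for a locally stable point process $X^*$, the union $X^*\cup Y(X^*)$ is Poisson with intensity function $\beta$ if and only if $X^*$ is distributed as $X$. They deduce the second theorem from the first. The first rests on time reversibility, on convergence of the bivariate process, and on a family of coupled processes started ever further back in time. We know of no other proof.

This paper proves the random superposition theorem by computing a generating functional. Section 2 fixes the setting, which is that of Møller and Berthelsen, and verifies that the birth-death generator $L$ is symmetric. Section 3 applies $L$ to a product $G_s(x)=\prod_{u\in x}(1-sh(u))$ and to its mean $\varphi_s(x)=\mathrm E\,G_s(Y(x))$. The two resulting formulas combine to give
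$$
G_s\,L\varphi_s-\varphi_s\,LG_s=s\Big(\frac{\partial}{\partial s}+a\Big)(G_s\varphi_s),\qquad a=\int h(u)\beta(u)\,\mathrm du .
$$
By symmetry, the left side has mean zero when evaluated at $X$. Section 4 reads off the theorem, with $X^*$ allowed to be any finite simple point process. Section 5, which is not needed for this, obtains the equilibrium theorem from the same formulas.

Several ingredients are known. The symmetry of $L$ is a standard consequence of the formula of Georgii (1976) and Nguyen and Zessin (1979); see Kondratiev and Lytvynov (2005), and Schuhmacher and Stucki (2014) for a related use of the formula with this generator. That $Y(x)$ is a Cox process is contained in Remark 1 of Møller and Berthelsen (2012). Our first-step decomposition is the one used for infinite-server queues in a random environment by D'Auria (2008), and equation (8) below is a generating function analogue of the moment recursion of O'Cinneide and Purdue (1986). For the "only if"-part we keep Møller and Berthelsen's idea of induction on the number of points, but dispense with densities. What we add is the cancellation displayed above and the proofs based on it.

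## 2. Preliminaries.

**2.1. *Setting.*** Let $S\subset\mathbb R^d$ be a Borel set with Lebesgue measure $0<|S|<\infty$. A point process is a random element of the space $\Omega$ of finite subsets of $S$, equipped with the usual $\sigma$-algebra. We write $n(x)$ for the number of points of $x\in\Omega$, and abbreviate $x\cup\{u\}$ and $x\setminus\{u\}$ to $x\cup u$ and $x\setminus u$.

Fix a measurable $\beta:S\to[0,\infty)$ with $0<b:=\int_S\beta(u)\,\mathrm du<\infty$. Let Poisson$(S,\beta)$ be the law of the Poisson process with intensity function $\beta$. The law $\nu=\mathrm{Poisson}(S,1)$ is given by
$$
\int g\,\mathrm d\nu=\sum_{n=0}^\infty\frac{\mathrm e^{-|S|}}{n!}\int_{S^n}g(\{u_1,\dots,u_n\})\,\mathrm du_1\cdots\mathrm du_n. \tag{1}
$$
We use two textbook facts (Last and Penrose, 2017, Chapters 2 and 3). First, a finite measure on $\Omega$ is determined by its integrals of the products $\prod_{u\in x}(1-h(u))$, where $h:S\to[0,1]$ is measurable. Second, for such $h$ and $Z\sim\mathrm{Poisson}(S,\beta)$,
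$$
\mathrm E\prod_{u\in Z}(1-h(u))=\exp\Big(-\int_Sh(u)\beta(u)\,\mathrm du\Big). \tag{2}
$$

Throughout, $X$ is a point process whose density $f$ with respect to $\nu$ is *locally stable*:
$$
f(x\cup u)\le\beta(u)f(x),\qquad x\in\Omega,\ u\in S\setminus x .
$$
Its *Papangelou conditional intensity* is $\lambda(x,u)=f(x\cup u)/f(x)$, where $0/0=0$. For definiteness, put $\lambda(x,u)=0$ if $u\in x$. Thus $0\le\lambda(x,u)\le\beta(u)$, and $f(x\cup u)=\lambda(x,u)f(x)$ for $u\notin x$, even when $f(x)=0$.

**2.2. *The birth-death process and its generator.*** The spatial birth-death process $\{X_t:t\ge0\}$ with birth rate $\lambda$ and death rate one evolves as follows. Each point dies at rate one. New points are proposed at rate $b$, at locations with density $\beta/b$, and a proposal $u$ made in state $x$ is accepted with probability $\lambda(x,u)/\beta(u)$. A bounded time interval contains finitely many proposals, and hence finitely many deaths, so there is no explosion.

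For measurable $c$ with $0\le c\le\beta$ and bounded measurable $g:\Omega\to\mathbb R$, put
$$
L_cg(x)=\int_Sc(u)\,[g(x\cup u)-g(x)]\,\mathrm du+\sum_{u\in x}[g(x\setminus u)-g(x)].
$$
The generator of the birth-death process is $Lg(x)=L_{\lambda(x,\cdot)}g(x)$.

**Proposition 1.** *We have $\mathrm E\,n(X)\le b$, and for all bounded measurable $g,\psi:\Omega\to\mathbb R$,*
$$
\mathrm E[\psi(X)\,Lg(X)]=\mathrm E[g(X)\,L\psi(X)].
$$

*Proof.* For measurable $\kappa\ge0$ we have the Georgii–Nguyen–Zessin formula
$$
\mathrm E\sum_{u\in X}\kappa(X\setminus u,u)=\mathrm E\int_S\kappa(X,u)\lambda(X,u)\,\mathrm du. \tag{3}
$$
Indeed, expand the left side by (1). In the $n$th term the $n$ summands contribute equally, and $n/n!=1/(n-1)!$, so (3) follows from $f(x\cup u)=\lambda(x,u)f(x)$. Taking $\kappa=1$ gives $\mathrm E\,n(X)\le b$, and therefore (3) extends to bounded $\kappa$ of either sign.

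Applying (3) with $\kappa(x,u)=\psi(x\cup u)[g(x)-g(x\cup u)]$ to the death terms gives
$$
\mathrm E[\psi(X)Lg(X)]=-\mathrm E\int_S\lambda(X,u)\,[\psi(X\cup u)-\psi(X)]\,[g(X\cup u)-g(X)]\,\mathrm du,
$$
which is symmetric in $g$ and $\psi$. $\square$

## 3. The complementary point process.

**3.1. *Construction.*** The following is Algorithm 1 of Møller and Berthelsen (2012). Its input is any $x\in\Omega$.

**Algorithm 1.**

(a) Draw $Z\sim\mathrm{Poisson}(S,\beta)$. Give each $u\in Z$ an exponential time $T_u$ with mean one and a uniform mark $M_u$ on $[0,1]$, all independently.

(b) Independently of (a), run the birth-death process from $X_0=x$.

(c) Return $Y(x)=\{u\in Z:M_u>\lambda(X_{T_u},u)/\beta(u)\}$.

The original algorithm stops step (b) at time $\max_uT_u$. We let it run forever, which does not affect the output. If the input is random, the algorithm is run conditionally on it. Almost surely, $Y(x)$ is disjoint from $x$, because $Z$ is.

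**3.2. *The generating functional.*** Fix a measurable $h:S\to[0,1]$. For $x\in\Omega$ and $0\le s\le1$, define
$$
G_s(x)=\prod_{u\in x}(1-sh(u)),\qquad \varphi_s(x)=\mathrm E\,G_s(Y(x)),
$$
$$
a=\int_Sh(u)\beta(u)\,\mathrm du,\qquad w(x)=\int_Sh(u)[\beta(u)-\lambda(x,u)]\,\mathrm du .
$$
Given $Z$ and the path in (b), the points $u\in Z$ are retained independently, with probabilities $\int_0^\infty\mathrm e^{-t}[1-\lambda(X_t,u)/\beta(u)]\,\mathrm dt$. Averaging over $Z$ by (2) gives
$$
\varphi_s(x)=\mathrm E_x\,\mathrm e^{-sI},\qquad I=\int_0^\infty\mathrm e^{-t}w(X_t)\,\mathrm dt\in[0,b], \tag{4}
$$
where $\mathrm E_x$ indicates that $X_0=x$. In particular, both $G_s$ and $\varphi_s$ are smooth in $s$. With a prime denoting $\partial/\partial s$,
$$
0\le G_s,\varphi_s\le1,\qquad|G_s'(x)|\le n(x),\qquad|\varphi_s'(x)|\le b. \tag{5}
$$

**Proposition 2.** *For $0<s\le1$ and measurable $c$ with $0\le c\le\beta$, the following identities hold everywhere on $\Omega$:*
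$$
L_cG_s=-s\Big[G_s'+G_s\int_Sh(u)c(u)\,\mathrm du\Big], \tag{6}
$$
$$
LG_s=-s\,[G_s'+(a-w)G_s], \tag{7}
$$
$$
L\varphi_s=s\,[\varphi_s'+w\varphi_s]. \tag{8}
$$

*Proof.* A birth at $u\notin x$ changes $G_s(x)$ by $-sh(u)G_s(x)$. The changes caused by the possible deaths sum to $\sum_{u\in x}sh(u)G_s(x\setminus u)=-sG_s'(x)$. This proves (6), and (7) is the case $c=\lambda(x,\cdot)$.

For (8), fix $X_0=x$ and write $w=w(x)$ and $q=b+n(x)$. Let $\tau$ be the time of the first death or proposal, whether accepted or not. It is exponential with rate $q$ and independent of $X_\tau$. The function $m(r)=\mathrm E_x\varphi_r(X_\tau)$ is continuous, and the definition of $L$ gives
$$
L\varphi_s(x)=q\,[m(s)-\varphi_s(x)].
$$
Now $I=(1-\mathrm e^{-\tau})w+\mathrm e^{-\tau}\tilde I$, where $\tilde I$ is the integral in (4) for the process restarted from $X_\tau$. Conditioning on $\tau=t$ and substituting $r=s\mathrm e^{-t}$, we get
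$$
\varphi_s(x)=\int_0^\infty q\mathrm e^{-qt}\,\mathrm e^{-s(1-\mathrm e^{-t})w}\,m(s\mathrm e^{-t})\,\mathrm dt
=s^{-q}\mathrm e^{-sw}\int_0^sq\,r^{q-1}\mathrm e^{rw}m(r)\,\mathrm dr .
$$
Differentiation yields $s\varphi_s'(x)=-(q+sw)\varphi_s(x)+q\,m(s)$, which is (8). $\square$

## 4. The random superposition theorem.

**Theorem 1.** *Let $X$ have a density $f$ which is locally stable with respect to $\beta$, as in Section 2.1, and let $Y(\cdot)$ be given by Algorithm 1. For any finite simple point process $X^*$ on $S$,*
$$
X^*\cup Y(X^*)\sim\mathrm{Poisson}(S,\beta)
$$
*if and only if $X^*$ is distributed as $X$. In particular, if $X^*$ has a density $f^*$, this holds if and only if $f^*=f$ $\nu$-almost everywhere.*

*Proof.* For the "if"-part, put $D=X\cup Y(X)$ and
$$
H(s)=\mathrm E\,G_s(D)=\mathrm E[G_s(X)\varphi_s(X)],\qquad0\le s\le1 .
$$
By (5) and $\mathrm E\,n(X)\le b$, we may differentiate under the expectation. Proposition 1, (7) and (8) give, for $0<s\le1$,
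$$
0=\mathrm E\big[G_s(X)L\varphi_s(X)-\varphi_s(X)LG_s(X)\big]=s\,[H'(s)+aH(s)],
$$
since the terms containing $w$ cancel. As $H(0)=1$, it follows that $H(1)=\mathrm e^{-a}$. Thus $D$ satisfies (2) for every $h$, and so $D\sim\mathrm{Poisson}(S,\beta)$.

For the "only if"-part, put $D^*=X^*\cup Y(X^*)$, and suppose that the laws $\mu$ of $X$ and $\mu^*$ of $X^*$ differ. Take the least $n$ for which their restrictions to $\Omega_n=\{x:n(x)=n\}$ differ, and let $B\subseteq\Omega_n$ be measurable. Inputs with fewer than $n$ points contribute equally to $\mathrm P(D\in B)$ and $\mathrm P(D^*\in B)$. Inputs with more than $n$ points contribute nothing, and an input with $n$ points contributes only if no point is added. Hence
$$
\mathrm P(D\in B)-\mathrm P(D^*\in B)=\int_B\mathrm P(Y(x)=\emptyset)\,(\mu-\mu^*)(\mathrm dx).
$$
The integrand is at least $\mathrm P(Z=\emptyset)=\mathrm e^{-b}>0$, and $\mu-\mu^*$ is a non-zero signed measure on $\Omega_n$. So the right side is non-zero for some $B$, and $D^*$ does not have the law Poisson$(S,\beta)$ of $D$. $\square$

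**Remark 1.** Theorem 1 contains Theorem 2 of Møller and Berthelsen (2012), where $X^*$ is assumed to have a locally stable density. Their proof uses

- the convergence of a bivariate jump process, quoted from Møller (1989) and Møller and Waagepetersen (2004);
- time reversibility of the target and dominating birth-death processes;
- an auxiliary dominating process on the negative time axis, and complementary processes whose starting times tend to $-\infty$;
- the density of $Y(x)$, and a formula for the density of a union.

None of these steps occurs above. Proposition 1 is the infinitesimal counterpart of reversibility, but it concerns only $f$, and we never turn it into a statement about paths. We do not even use that the law of $X$ is invariant for the birth-death process. The Markov property is used only at the first step $\tau$.

## 5. The equilibrium of the coupled process.

Suppose that the rejected proposals in Section 2.2 are placed in a second pattern $Y_t$, whose points also die at rate one. Then $(X_t,Y_t)$ is the bivariate jump process of Møller and Berthelsen (2012). It is non-explosive, its total jump rate in state $(x,y)$ is $b+n(x)+n(y)$, and its generator is
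$$
AF(x,y)=\big[LF(\cdot,y)\big](x)+\big[L_{\beta-\lambda(x,\cdot)}F(x,\cdot)\big](y).
$$
Let $Q_t$ be its transition semigroup. We use Kolmogorov's backward equation for a non-explosive jump process (Kallenberg, 2002, Chapter 12): for bounded measurable $F$, and at every state,
$$
Q_tF-F=\int_0^tAQ_rF\,\mathrm dr. \tag{9}
$$
The next result contains their Theorem 1. Existence and uniqueness of the equilibrium are proved along the way.

**Theorem 2.** *Under the assumptions of Section 2.1, the law $\Pi$ of $(X,Y(X))$ is the unique invariant distribution of $(X_t,Y_t)$, and the law of $(X_t,Y_t)$ converges to $\Pi$ in total variation from any initial distribution. Thus Algorithm 1 samples from the equilibrium conditional distribution of the second component, given that the first equals $x$.*

*Proof.* Let $F(x,y)=\psi(x)G_1(y)$, where $\psi$ is bounded and measurable. By (6),
$$
AF(x,y)=G_1(y)L\psi(x)-\psi(x)\,[G_1'(y)+w(x)G_1(y)].
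$$
Set $y=Y(x)$ and take expectations. Since $\mathrm E\,n(Y(x))\le b$, (5) gives $\mathrm E\,G_1'(Y(x))=\varphi_1'(x)$. By (8) and Proposition 1,
$$
\int AF\,\mathrm d\Pi=\mathrm E\big[\varphi_1(X)L\psi(X)-\psi(X)L\varphi_1(X)\big]=0. \tag{10}
$$

The mean jump rate under $\Pi$ is at most $3b$. Hence there is a finite signed measure $\sigma$ on $\Omega\times\Omega$ with $\int AF\,\mathrm d\Pi=\int F\,\mathrm d\sigma$ for all bounded measurable $F$. Taking $\psi=1_B$ in (10) and letting $h$ vary shows that $\sigma(B\times\cdot)=0$ for every measurable $B$, so $\sigma=0$. Now integrate (9) with respect to $\Pi$. Fubini's theorem applies because $|AQ_rF(x,y)|\le2[b+n(x)+n(y)]\sup|F|$, and it gives $\int Q_tF\,\mathrm d\Pi=\int F\,\mathrm d\Pi$. So $\Pi$ is invariant.

Finally, start one copy of the process from $\Pi$ and another from an arbitrary distribution. Give them the same proposals, with the same lifetimes and the same uniform variables for deciding acceptance. Give the initial points independent lifetimes. The number of living proposals plus the numbers of surviving initial points in the two copies is an $M/M/\infty$ queue with arrival rate $b$. This queue is recurrent, so it reaches zero almost surely. At that time both copies equal $(\emptyset,\emptyset)$, and they agree from then on. This proves convergence in total variation, and hence uniqueness. $\square$

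## References.

D'Auria, B. (2008). $M/M/\infty$ queues in semi-Markovian random environment. *Queueing Systems* **58** 221–237.

Georgii, H.-O. (1976). Canonical and grand canonical Gibbs states for continuum systems. *Communications in Mathematical Physics* **48** 31–51.

Georgii, H.-O. and Küneth, T. (1997). Stochastic comparison of point random fields. *Journal of Applied Probability* **34** 868–881.

Hofer-Temmel, C. and Houdebert, P. (2019). Disagreement percolation for Gibbs ball models. *Stochastic Processes and Their Applications* **129** 3922–3940.

Kallenberg, O. (2002). *Foundations of Modern Probability*, Second ed. Springer, New York.

Kendall, W. S. and Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Advances in Applied Probability* **32** 844–865.

Kondratiev, Y. and Lytvynov, E. (2005). Glauber dynamics of continuous particle systems. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **41** 685–702.

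Last, G. and Otto, M. (2023). Disagreement coupling of Gibbs processes with an application to Poisson approximation. *Annals of Applied Probability* **33** 4091–4126.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Møller, J. (1989). On the rate of convergence of spatial birth-and-death processes. *Annals of the Institute of Statistical Mathematics* **41** 565–581.

Møller, J. and Berthelsen, K. K. (2012). Transforming spatial point processes into Poisson processes using random superposition. *Advances in Applied Probability* **44** 42–62. (Statement numbers refer to the preprint version.)

Møller, J. and Waagepetersen, R. P. (2004). *Statistical Inference and Simulation for Spatial Point Processes*. Chapman and Hall/CRC, Boca Raton.

Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. *Mathematische Nachrichten* **88** 105–115.

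O'Cinneide, C. A. and Purdue, P. (1986). The $M/M/\infty$ queue in a random environment. *Journal of Applied Probability* **23** 175–184.

Preston, C. J. (1977). Spatial birth-and-death processes. *Bulletin of the International Statistical Institute* **46** 371–391.

Schuhmacher, D. and Stucki, K. (2014). Gibbs point process approximation: total variation bounds using Stein's method. *Annals of Probability* **42** 1911–1951.
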